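\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Dc}{D^{c*}}
\newcommand{\Dh}{\widehat D^*}
\newcommand{\DD}{\mathfrak D}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}

\title{Sum Rules for Conic Contingent Coderivatives and the UMD Property of Banach Spaces}
\author{Claude}
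\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Mordukhovich, Wu and Yang proved a sum rule for conic contingent coderivatives relative to a convex set in Hilbert spaces. For other norms the rule can fail already in dimension three. We ask whether it can be restored by adding normals of the constraint set to the coderivative, while keeping the latter bounded by a multiple of the relative Lipschitzian bound. For a closed convex subset of a reflexive space, we show that this is possible exactly when the closed subspace parallel to the set satisfies a martingale inequality. Hence it is always possible in UMD spaces, in particular in $L_p$ for $1<p<\infty$. Conversely, it is possible for all closed convex subsets of $\ell_p(X)$ only if $X$ is UMD, and the best constant is equivalent to the UMD constant of $X$. The main tool is a set-valued Hahn--Banach theorem: every closed subspace of a UMD space, complemented or not, admits a bounded subadditive extension operator.

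\section{Introduction}\label{sec:intro}

This paper concerns the compatibility of two basic requirements on a coderivative {\it relative to a set}: it should be {\it bounded} on relatively Lipschitz-like mappings, and it should obey an {\it exact sum rule}. Without constraints, the mixed coderivative meets both requirements in every Asplund space; see \cite{M06}. With a constraint set $\Omega$, they pull in opposite directions. The usual coderivative of a mapping restricted to $\Omega$ is typically unbounded, because it contains normals to $\Omega$. Removing those normals makes the right-hand side of the sum rule smaller.

A first way to remove them is the projectional coderivative of Meng, Li, Yao and Yang \cite{MLYY}, whose finite-dimensional calculus is studied in \cite{YMLY}. In reflexive spaces, Mordukhovich, Wu and Yang \cite{MWY1,MWY} keep only the dual vectors lying in $J(T(x;\Omega))$, the image of the contingent cone under the duality mapping. The resulting {\it conic contingent coderivative} characterizes the relative Lipschitz-like property in all reflexive spaces \cite[Theorem~4.5]{MWY}. Its sum rule \cite[Theorem~6.5]{MWY} is established in Hilbert spaces, and the authors propose to relax this restriction. Example~\ref{exa} below shows that the rule itself fails in $\R^3$ with the $\ell_4$-norm. This suggests the following question, which we have not found in the literature.

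\begin{quote}
{\it Is the Hilbert restriction caused only by the duality mapping? In which Banach spaces can the conic contingent coderivative be enlarged by normals to $\Omega$ so that the sum rule holds and the Lipschitzian estimate is kept up to a constant factor?}
\end{quote}

We call such an enlargement a {\it completion}. On linear functions over a subspace, a completion is a rule for extending functionals. If that rule is single-valued, then it is linear and the subspace is complemented. In view of the Lindenstrauss--Tzafriri theorem \cite{LT}, one might expect that completions exist for all $\Omega$ only in spaces isomorphic to Hilbert ones. The relevant class turns out to be the much larger one of {\it UMD spaces}, in which martingale differences are unconditional. We prove the following.

\begin{itemize}
\item A completion exists for a given closed convex set if and only if the closed subspace parallel to this set satisfies a martingale inequality, and the two best constants agree up to the factor $33$ (Theorem~\ref{main}).
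\item Completions exist for all closed convex subsets of any UMD space. They exist for all closed convex subsets of $\ell_p(X)$, $1<p<\infty$, if and only if $X$ is UMD (Theorem~\ref{umd}).
\item In $\ell_p$, the best constant has order $\max\{p,p/(p-1)\}$. On the other hand, some superreflexive space contains a subspace that admits no completion (Corollary~\ref{cor}).
\end{itemize}

The negative results use only affine functions, so they also apply to other possible definitions of relative coderivatives with values in $X^*$; see Remark~\ref{rem:nogo}.

Our proofs draw on several known ideas. Subadditive multifunctions and their separately sublinear support functions come from Ioffe's theory of {\it fans} \cite{I81}. The construction of a biconvex function by optimizing over martingales is Burkholder's method \cite{B81}. The closest result in spirit that we know is due to Kalton, Konyagin and Vesel\'y \cite{KKV}: a quadratic form is a difference of nonnegative forms exactly when its operator factors through a Hilbert space, and a difference of convex functions exactly when its operator is UMD. The use of random translations in Lemma~\ref{lower} is modeled on Rudin's averaging of projections \cite{R62}.

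Section~\ref{sec:pre} defines completions and collects the facts needed from \cite{MWY1,MWY}. Section~\ref{sec:fan} proves the set-valued extension theorem. Section~\ref{sec:sum} contains the variational part of the argument, which is valid in all reflexive spaces. The two parts are combined in Section~\ref{sec:main}, and Section~\ref{sec:conc} states what remains open.

\section{Completions of Coderivatives and Preliminaries}\label{sec:pre}

All spaces are real. Except in Section~\ref{sec:fan}, the spaces $X$ and $Y$ are reflexive and, as in \cite{MWY}, the norms of $X$ and $X^*$ are locally uniformly convex. Then $\frac12\|\cdot\|^2$ is Fr\'echet differentiable on $X$. Its derivative is the {\it duality mapping} $J$, which satisfies $\la J(x),x\ra=\|x\|^2=\|J(x)\|^2$ and $J(tx)=tJ(x)$ for $t\in\R$. Products carry the sum norm; this choice does not affect the limiting constructions.

We fix a closed convex set $\Omega\subset X$ with more than one point and a point $\ox\in\Omega$. Put
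$$
L:=\overline{\rm span}\,(\Omega-\ox),\qquad N:=\big\{x^*\in X^*\;\big|\;\la x^*,\omega-\ox\ra\le0\ \mbox{ for all }\ \omega\in\Omega\big\}.
$$
Thus $N+N=N$ and $N\cap(-N)=L^\perp$. The contingent cone $T(x;\Omega)$ is the closure of $\R_+(\Omega-x)$.

Every multifunction $S\colon X\tto Y$ is identified with its restriction to $\Omega$, i.e., it has empty values outside $\Omega$, and it comes with a reference value $\oy\in S(\ox)$. We call $S$ {\it closed} if $\gph S$ is locally closed around $(\ox,\oy)$. Denote by $\lip S\in[0,\infty]$ the infimum of all $\kappa\ge0$ for which there are neighborhoods $V$ of $\ox$ and $W$ of $\oy$ with
$$
S(x')\cap W\subset S(x)+\kappa\|x'-x\|B_Y\quad\mbox{for all }\ x,x'\in\Omega\cap V.
$$
So $S$ is {\it Lipschitz-like relative to} $\Omega$ around $(\ox,\oy)$ exactly when $\lip S<\infty$.

For a set $A$, a point $z\in A$ and $\ve\ge0$, the set $\widehat N_\ve(z;A)$ of {\it $\ve$-normals} consists of all $z^*$ such that
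$$
\limsup_{z'\to z,\ z'\in A}\frac{\la z^*,z'-z\ra}{\|z'-z\|}\le\ve.
$$
With $\ve\|z^*\|$ on the right-hand side, one gets the {\it $\ve$-regular normal cone} $\widehat N^c_\ve(z;A)$ of \cite{MWY}. We write
$$
\Dh_\ve S(x,y)(y^*):=\big\{x^*\in X^*\;\big|\;(x^*,-y^*)\in\widehat N_\ve((x,y);\gph S)\big\}.
$$
Consider sequences satisfying
\begin{equation}\label{seq}
\ve_k\downarrow0,\quad\gph S\ni(x_k,y_k)\to(\ox,\oy),\quad(x_k^*,-y_k^*)\in\widehat N^c_{\ve_k}\big((x_k,y_k);\gph S\big),\quad x_k^*\in J\big(T(x_k;\Omega)\big).
\end{equation}
The {\it conic mixed contingent coderivative} $D^{c*}_\Omega S(\ox|\oy)(y^*)$, abbreviated to $\Dc S(y^*)$, is the set of weak limits of $x_k^*$ over all such sequences with $\|y_k^*-y^*\|\to0$. The mapping $S$ is {\it relatively PSNC} if \eqref{seq}, $x_k^*\rightharpoonup0$ and $\|y_k^*\|\to0$ together imply $\|x_k^*\|\to0$.

By \cite[Lemma~4.3]{MWY}, the coderivative does not change if $\widehat N^c_{\ve_k}$ is replaced by $\widehat N_{\ve_k}$. After absorbing $\|y_k^*-y^*\|$ into $\ve_k$, we see that $\Dc S(y^*)$ is the set of weak limits of sequences
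\begin{equation}\label{repr}
x_k^*\in\Dh_{\ve_k}S(x_k,y_k)(y^*)\cap J\big(T(x_k;\Omega)\big),\qquad\ve_k\to0,\quad\gph S\ni(x_k,y_k)\to(\ox,\oy).
\end{equation}
If $\lip S<\kappa$, then for all $(x,y)\in\gph S$ near $(\ox,\oy)$ we have
\begin{equation}\label{basic}
\la x^*,v\ra\le\big(\kappa\|y^*\|+\ve(1+\kappa)\big)\|v\|\quad\mbox{whenever }\ x^*\in\Dh_\ve S(x,y)(y^*),\ v\in T(x;\Omega);
\end{equation}
cf.\ \cite[Lemma~3.2]{MWY1}. Indeed, for $v\in\Omega-x$ it suffices to test the $\ve$-normal on points $(x+tv,y_t)\in\gph S$ with $\|y_t-y\|\le\kappa t\|v\|$, and the general case follows by homogeneity and density. Applying \eqref{basic} with $x^*=J(v)$ and using \eqref{repr}, we get
\begin{equation}\label{bound}
\|x^*\|\le(\lip S)\|y^*\|\quad\mbox{for }\ x^*\in\Dc S(y^*),\ \mbox{ provided that }\ \lip S<\infty.
\end{equation}
The criterion of \cite[Theorem~4.5]{MWY} states that a closed $S$ has $\lip S<\infty$ if and only if it is relatively PSNC and $\Dc S(0)=\{0\}$. The next definition lists the hypotheses of \cite[Theorem~6.5]{MWY}.

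\begin{definition}\label{qual}
Let $S_1,S_2\colon X\tto Y$ be closed with reference values $\oy_1,\oy_2$, and give $S_1+S_2$ the reference value $\oy_1+\oy_2$. The pair $(S_1,S_2)$ is {\sc qualified} if the following hold:

{\bf(Q1)} For every sequence $(x_k,y_k)\to(\ox,\oy_1+\oy_2)$ in $\gph(S_1+S_2)$, there are $y_{ik}\in S_i(x_k)$ with $y_{1k}+y_{2k}=y_k$ and $y_{ik}\to\oy_i$, $i=1,2$.

{\bf(Q2)} One of the two mappings is relatively PSNC, and $\Dc S_1(0)\cap\big(-\Dc S_2(0)\big)=\{0\}$.
\end{definition}

\begin{definition}\label{compl}
A {\sc completion} of the conic contingent coderivative at $(\Omega,\ox)$ with constant $C$ is a rule that assigns to every $Y$, every $S\colon X\tto Y$ and every reference value a multifunction $\DD S\colon Y^*\tto X^*$ such that, for all $y^*\in Y^*$:

{\bf(C1)} $\Dc S(y^*)\subset\DD S(y^*)\subset\Dc S(y^*)+N$.

{\bf(C2)} If $\lip S<\infty$, then $\|x^*\|\le C(\lip S)\|y^*\|$ for all $x^*\in\DD S(y^*)$.

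{\bf(C3)} $\DD(S_1+S_2)(y^*)\subset\DD S_1(y^*)+\DD S_2(y^*)$ for every qualified pair $(S_1,S_2)$.\\[0.5ex]
The infimum of the constants of all completions is denoted by $C(\Omega,\ox)$, with $\inf\emptyset=\infty$.
\end{definition}

In the Hilbert setting, \cite[Theorem~6.5]{MWY} and \eqref{bound} say that $\Dc$ itself satisfies (C1)--(C3) with $C=1$. By (C1) and (C2), every completion inherits the stability criterion: a closed $S$ has $\lip S<\infty$ if and only if it is relatively PSNC and $\DD S(0)=\{0\}$.

Our test mappings are the affine functions $S_a(x):=\{\la a,x-\ox\ra\}$, $x\in\Omega$, where $a\in L^*$. We have $\lip S_a\le\|a\|$ and $S_a+S_b=S_{a+b}$. Every pair $(S_a,S_b)$ is qualified, by continuity and the criterion. Let $\tilde a\in X^*$ be any extension of $a$. If $x^*\in\Dh_\ve S_a(x,y)(1)$, then the convexity of $\Omega$ gives $\la x^*-\tilde a,\omega-x\ra\le\ve(1+\|a\|)\|\omega-x\|$ for $\omega\in\Omega$. Therefore
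\begin{equation}\label{affine}
\Dc S_a(1)\subset\tilde a+N,\qquad\mbox{and clearly }\ 0\in\Dc S_0(1).
\end{equation}

\begin{example}\label{exa}
{\rm Let $X=\R^3$ with the $\ell_4$-norm, $\Omega=L=\{x\mid x_1+x_2+x_3=0\}$ and $\ox=0$. Then $N=\R(1,1,1)$, and $J(L)=\{u\mid u_1^{1/3}+u_2^{1/3}+u_3^{1/3}=0\}$ is a closed set that meets each line $\tilde a+N$ exactly once. By \eqref{repr} and \eqref{affine}, $\Dc S_a(1)$ consists of this point of intersection. For $\tilde a=(1,-1,0)$ and $\tilde b=(1,0,-1)$ we obtain
$$
\Dc S_a(1)+\Dc S_b(1)=\{(2,-1,-1)\},\qquad\Dc(S_a+S_b)(1)=\big\{\big(\tfrac83,-\tfrac13,-\tfrac13\big)\big\}.
$$
Thus $\Dc$ violates (C3).}
\end{example}

\section{Martingale Characterization of Subadditive Extensions}\label{sec:fan}

In this section, $L$ is a nonzero closed subspace of an {\it arbitrary} Banach space $X$. We determine when the functionals on $L$ can be extended to $X$ in a bounded and subadditive way.

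\begin{definition}\label{fan}
A multifunction $\Phi\colon L^*\tto X^*$ with nonempty values is an {\sc extension fan} with constant $\sigma$ if, for all $a,b\in L^*$ and $x^*\in\Phi(a)$,
$$
x^*|_L=a,\qquad\|x^*\|\le\sigma\|a\|,\qquad\Phi(a+b)\subset\Phi(a)+\Phi(b).
$$
\end{definition}

Fans in the sense of \cite{I81} are also positively homogeneous and convex-valued. The proof of the first lemma shows that this can be arranged without changing $\sigma$.

\begin{lemma}\label{support}
An extension fan with constant $\sigma$ exists if and only if there is a function $\theta\colon L^*\times X\to\R$, sublinear in each variable separately, such that
\begin{equation}\label{theta}
\theta(a,x+l)=\theta(a,x)+\la a,l\ra\quad\mbox{and}\quad\theta(a,x)\le\sigma\|a\|\,\|x\|\qquad(a\in L^*,\ x\in X,\ l\in L).
\end{equation}
\end{lemma}
\begin{proof}
Given $\Phi$, put $q(a,x):=\sup\{\la x^*,x\ra\mid x^*\in\Phi(a)\}$. This function is sublinear in $x$ and subadditive in $a$. It satisfies the identity in \eqref{theta} and $|q(a,x)|\le\sigma\|a\|\,\|x\|$. The limit $\theta(a,x):=\lim_nq(na,x)/n$ exists by subadditivity and has the same properties. Moreover, $\theta(ta,x)=t\theta(a,x)$ for rational $t>0$. Subadditivity and the bound make $\theta(\cdot,x)$ Lipschitz, so this equality holds for all $t>0$.

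Given $\theta$, put $\Phi(a):=\{x^*\in X^*\mid x^*\le\theta(a,\cdot)\}$. By the Hahn--Banach theorem, this is a nonempty weak$^*$ compact convex subset of $\sigma\|a\|B_{X^*}$ with support function $\theta(a,\cdot)$. Its elements extend $a$, since $\theta(a,\pm l)=\pm\la a,l\ra$ for $l\in L$. Comparing support functions gives $\Phi(a+b)\subset\Phi(a)+\Phi(b)$.
\end{proof}

Equip the group $\Gamma_n:=\{-1,1\}^n$ with the uniform probability. For a vector-valued function $f$ on $\Gamma_n$, let $\E_kf$ be its conditional expectation given the first $k$ coordinates, and put $d_kf:=\E_kf-\E_{k-1}f$ for $1\le k\le n$. Then
$$
f=\E f+Pf+P'f,\qquad\mbox{where}\quad Pf:=\sum_{k\ {\rm odd}}d_kf,\quad P'f:=\sum_{k\ {\rm even}}d_kf.
$$
The projection $P$ keeps the Walsh functions $\prod_{j\in A}\omega_j$ with $\max A$ odd and annihilates the others. So it commutes with translations of $\Gamma_n$ and with linear operators acting on the values, and $\E\la P\varphi,f\ra=\E\la\varphi,Pf\ra$. For $1<p<\infty$, set
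$$
\beta_p(X):=\sup_n\|P\|_{L_p(\Gamma_n;X)\to L_p(\Gamma_n;X)}.
$$
Recall that the {\it UMD constant} $\beta_{p,X}$ is the least $\beta$ such that $\|\sum\pm d_k\|_p\le\beta\|\sum d_k\|_p$ for all finite $X$-valued martingale difference sequences and all signs, and that $X$ is a {\it UMD space} if it is finite. We use the following facts from \cite[Chapter~4]{HNVW}. Martingales on the groups $\Gamma_n$ suffice to compute $\beta_{p,X}$. Finiteness does not depend on $p$, and $\beta_{2,X}\le A\beta_{p,X}$ with an absolute constant $A$. UMD spaces are reflexive.

By inserting dummy variables, any set of martingale differences can be moved to odd positions and the remaining ones to even positions. This gives the first inequality in
\begin{equation}\label{beta}
\tfrac12\beta_{p,X}\le\beta_p(X)\le\beta_{p,X}.
\end{equation}
The second holds because $P$ is the mean of the identity and a change of signs; multiplying $f$ by an independent sign turns $\E f$ into one more difference.

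\begin{definition}\label{zeta}
The {\sc zigzag constant} $\zeta(L)$ of $L$ in $X$ is the least $\zeta\in[0,\infty]$ such that
\begin{equation}\label{zig}
\E\la\alpha,Pg\ra\le\zeta\|\alpha\|_2\|g\|_2
\end{equation}
for all $n$, all $\alpha\colon\Gamma_n\to L^*$ with $P\alpha=\alpha$, and all $g\colon\Gamma_n\to X$ for which $Pg$ takes values in $L$.
\end{definition}

Taking $n=1$ shows that $\zeta(L)\ge1$. If $\pi$ is a bounded projection of $X$ onto $L$, then $\E\la\alpha,Pg\ra=\E\la\alpha,P\pi g\ra=\E\la\alpha,\pi g\ra$. Hence
\begin{equation}\label{zbounds}
1\le\zeta(L)\le\beta_2(X),\qquad\mbox{and}\quad\zeta(L)\le\|\pi\|\ \mbox{ for every such }\pi.
\end{equation}

We show first that \eqref{zig} is {\it necessary} for the existence of an extension fan.

\begin{lemma}\label{nec}
If $L$ has an extension fan with constant $\sigma$, then $\zeta(L)\le\sigma$.
\end{lemma}
\begin{proof}
Take $\theta$ from Lemma~\ref{support} and $\alpha,g$ as in Definition~\ref{zeta}, and put $\xi:=g-Pg$. The martingale $(\E_k\alpha,\E_k\xi)$ starts at $(0,\E g)$. Only its first component moves at odd steps, and only its second component moves at even steps. Applying Jensen's inequality at each step and then \eqref{theta}, we get
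$$
0=\theta(0,\E g)\le\E\,\theta(\alpha,\xi)=\E\,\theta(\alpha,g)-\E\la\alpha,Pg\ra\le\sigma\|\alpha\|_2\|g\|_2-\E\la\alpha,Pg\ra,
$$
which is \eqref{zig} with $\zeta=\sigma$.
\end{proof}

{\it Sufficiency} takes two steps. The first follows Burkholder's method and produces a biconvex function of quadratic growth.

\begin{lemma}\label{bellman}
Let $K:=2\zeta(L)<\infty$. There is a function $U\colon L^*\times X\to\R$, convex in each variable separately, such that for all $a\in L^*$, $x\in X$ and $l\in L$,
\begin{equation}\label{U}
U(a,x+l)=U(a,x)+\la a,l\ra,\qquad-\|a\|\,\|x\|\le U(a,x)\le K\big(\|a\|^2+\|x\|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Call a triple of functions $(\alpha,\xi,\lambda)\colon\Gamma_n\to L^*\times X\times L$ admissible if $P\alpha=\alpha$ and $P'\xi=\xi$. In particular, $\E\alpha=0$ and $\E\xi=0$. Define
\begin{equation}\label{Udef}
U(a,x):=\inf\E\Big[\la a+\alpha,\lambda\ra+K\|a+\alpha\|^2+K\|\lambda-x-\xi\|^2\Big],
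\end{equation}
where the infimum is over all $n$ and all admissible triples. The zero triple gives the upper bound in \eqref{U}. The substitution $\lambda\mapsto\lambda+l$ gives the identity.

For the lower bound, fix an admissible triple and put $g:=\lambda-x-\xi$ and $m:=\|a+\alpha\|_2$. Then $Pg=P\lambda$ takes values in $L$, and $\E\lambda=x+\E g$. Also $\|a\|\le m$ and $\|\alpha\|_2\le2m$. Using \eqref{zig} for $-\alpha$ and $g$, we obtain
$$
\begin{aligned}
\E\la a+\alpha,\lambda\ra=\la a,\E\lambda\ra+\E\la\alpha,Pg\ra&\ge-\|a\|\,\|x\|-\big(1+2\zeta(L)\big)m\|g\|_2\\
&\ge-\|a\|\,\|x\|-K\big(m^2+\|g\|_2^2\big),
\end{aligned}
$$
where the last step uses $\zeta(L)\ge1$. Thus $U(a,x)\ge-\|a\|\,\|x\|$.

To check convexity, take two admissible triples $(\alpha_j,\xi_j,\lambda_j)$, $j=\pm1$. By appending dummy variables, we may assume that they are defined on the same $\Gamma_n$. For $\omega\in\Gamma_{n+2}$, write $\omega':=(\omega_3,\ldots,\omega_{n+2})$. Given $b\in L^*$, the triple
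$$
\big(\omega_1b+\alpha_{\omega_1}(\omega'),\ \xi_{\omega_1}(\omega'),\ \lambda_{\omega_1}(\omega')\big)
$$
is admissible. Its cost in \eqref{Udef} at $(a,x)$ is the mean over $j$ of the costs of $(\alpha_j,\xi_j,\lambda_j)$ at $(a+jb,x)$. Hence $2U(a,x)\le U(a+b,x)+U(a-b,x)$. Given $v\in X$, the admissible triple
$$
\big(\alpha_{\omega_2}(\omega'),\ \omega_2v+\xi_{\omega_2}(\omega'),\ \lambda_{\omega_2}(\omega')\big)
$$
shows in the same way that $2U(a,x)\le U(a,x+v)+U(a,x-v)$. A locally bounded midpoint convex function is convex, which finishes the proof.
\end{proof}

The second step makes $U$ homogeneous in each variable without losing either convexity or the identity in \eqref{U}.

\begin{lemma}\label{homog}
If $U$ is separately convex and satisfies \eqref{U}, then there is a separately sublinear function $\theta$ satisfying \eqref{theta} with $\sigma=7K+2$.
\end{lemma}
\begin{proof}
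For $r,s>0$, define
$$
V(a,x,r,s):=rs\big[U(a/r,x/s)+5K+2\big].
$$
As the perspective of a convex function, $V$ is subadditive and positively homogeneous in $(a,r)$ for fixed $(x,s)$, and likewise in $(x,s)$ for fixed $(a,r)$. By \eqref{U},
\begin{equation}\label{V}
V(a,x+l,r,s)=V(a,x,r,s)+\la a,l\ra\ \mbox{ for }l\in L,\qquad V(a,x,r,s)\ge-\|a\|\,\|x\|.
\end{equation}

We claim that $V(a,x,\cdot,\cdot)$ is nondecreasing in each variable on the quadrant
$$
Q(a,x):=\big\{(r,s)\;\big|\;r>\|a\|,\ s>d(x;L)\big\}.
$$
Fix $(r,s)\in Q(a,x)$. Replacing $x$ by $x+l$ changes $V(a,x,\cdot,\cdot)$ by a constant, so we may assume that $\|x\|<s$. The function $h(t):=ts\,U(a/t,x/s)$ is convex on $(0,\infty)$. For $r'>r$, we therefore have
$$
\frac{h(r')-h(r)}{r'-r}\ge\frac{h(r)-h(r/2)}{r/2}=2s\,U(a/r,x/s)-s\,U(2a/r,x/s)\ge-(2+5K)s
$$
by \eqref{U}. This means that $V(a,x,r',s)\ge V(a,x,r,s)$. The same computation with the two variables interchanged completes the proof of the claim.

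Now put
$$
\theta(a,x):=\inf\big\{V(a,x,r,s)\;\big|\;(r,s)\in Q(a,x)\big\}.
$$
By \eqref{V}, this function is finite and satisfies the identity in \eqref{theta}. It is positively homogeneous in each variable. For $r>\|a\|$ and $s>\|x\|$ we have $V(a,x,r,s)\le(7K+2)rs$, which gives the required bound.

Finally, let $(r_i,s_i)\in Q(a_i,x)$ for $i=1,2$, and put $s:=\min\{s_1,s_2\}$. Then $(r_1+r_2,s)\in Q(a_1+a_2,x)$, and the claim yields
$$
\theta(a_1+a_2,x)\le V(a_1,x,r_1,s)+V(a_2,x,r_2,s)\le V(a_1,x,r_1,s_1)+V(a_2,x,r_2,s_2).
$$
Hence $\theta(\cdot,x)$ is subadditive. Since $d(\cdot\,;L)$ is a seminorm, the same argument applies to $\theta(a,\cdot)$.
\end{proof}

The four lemmas combine into the following {\it set-valued Hahn--Banach theorem}.

\begin{theorem}\label{HB}
A nonzero closed subspace $L$ of a Banach space $X$ has an extension fan if and only if $\zeta(L)<\infty$. In this case, every extension fan has constant at least $\zeta(L)$, and there is one with constant $16\zeta(L)$. In particular, every such subspace of a UMD space $X$ has an extension fan with constant $16\beta_2(X)$.
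\end{theorem}
\begin{proof}
The lower estimate is Lemma~\ref{nec}. Lemmas~\ref{bellman}, \ref{homog} and \ref{support} give a fan with constant $14\zeta(L)+2\le16\zeta(L)$. The last assertion follows from \eqref{zbounds}.
\end{proof}

The next lemma shows that the UMD constant is needed in this estimate.

\begin{lemma}\label{lower}
For every Banach space $X\ne\{0\}$ and every $1<p<\infty$, the space $\ell_p(X)$ has a closed subspace $L$ with $\zeta(L)\ge\beta_p(X)$.
\end{lemma}
\begin{proof}
Let $Z_n:=L_p(\Gamma_n;X)$. The $\ell_p$-sum $Z$ of these spaces is isometric to $\ell_p(X)$. Let $L\subset Z$ be the $\ell_p$-sum of the subspaces $P(Z_n)$.

Fix $n$, $f\in Z_n$ and $\varphi\in Z_n^*=L_{p'}(\Gamma_n;X^*)$, where $p':=p/(p-1)$. We regard them as elements of $Z$ and $Z^*$ supported on the $n$th block. For $\omega\in\Gamma_n$, let $f_\omega(s):=f(\omega s)$ and $\varphi_\omega(s):=\varphi(\omega s)$. Define
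$$
g(\omega):=f_\omega\in Z,\qquad\alpha(\omega):=\varphi_\omega|_L\in L^*.
$$
The Walsh expansion shows that applying $P$ to $f(\omega s)$ in the variable $\omega$ has the same effect as applying it in the variable $s$. Thus $(Pg)(\omega)=P(f_\omega)=(Pf)_\omega\in L$. Similarly, $(P\alpha)(\omega)=P(\varphi_\omega)|_L$. This equals $\alpha(\omega)$, because $\varphi_\omega-P(\varphi_\omega)$ annihilates $P(Z_n)$. So $\alpha$ and $g$ are allowed in \eqref{zig}.

By translation invariance, $\la\alpha(\omega),(Pg)(\omega)\ra=\la\varphi,Pf\ra$, $\|g(\omega)\|=\|f\|_p$ and $\|\alpha(\omega)\|\le\|\varphi\|_{p'}$ for every $\omega$. Hence $\la\varphi,Pf\ra\le\zeta(L)\|\varphi\|_{p'}\|f\|_p$. It remains to take the supremum over $\varphi$, $f$ and $n$.
\end{proof}

\section{Sum Rules Modulo Normals in Reflexive Spaces}\label{sec:sum}

We return to the setting of Section~\ref{sec:pre}. An extension fan will take care of the normals in $L^\perp$. To control the rest of $N$, we isolate in this section an {\it interior part} of the coderivative, which obeys an exact sum rule and whose restrictions to $L$ are bounded.

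The first two lemmas follow the standard scheme of error bounds and penalization; see \cite{I17}. They also use the observation from the proof of \cite[Theorem~6.2]{MWY} that $J(x_2-x_1)\in J(T(x_1;\Omega))$ for $x_1,x_2\in\Omega$. Given $S_1,S_2\colon X\tto Y$, we write $z=(x_1,y_1,x_2,y_2)$ and
$$
\Lambda:=\gph S_1\times\gph S_2,\qquad\Delta:=\{z\in\Lambda\mid x_1=x_2\}.
$$
The relevant {\it error bound} around a point $z^0\in\Delta$ is
\begin{equation}\label{eb}
d(z;\Delta)\le\mu\|x_1-x_2\|\quad\mbox{for all }\ z\in\Lambda\ \mbox{ near }\ z^0.
\end{equation}

\begin{lemma}\label{error}
If $(S_1,S_2)$ is qualified, then \eqref{eb} holds around $\bar z:=(\ox,\oy_1,\ox,\oy_2)$ for some $\mu>0$.
\end{lemma}
\begin{proof}
Otherwise, there are points $z^k\to\bar z$ in $\Lambda$ with $k\|x_1^k-x_2^k\|<d(z^k;\Delta)\le\|z^k-\bar z\|$. Apply Ekeland's principle to $\|x_1-x_2\|$ on the intersection of $\Lambda$ with a small closed ball around $\bar z$. It gives points $\hat z^k$ with $\|\hat z^k-z^k\|\le k\|x_1^k-x_2^k\|$ that minimize $\|x_1-x_2\|+k^{-1}\|z-\hat z^k\|$ on this set. Thus $\hat z^k\notin\Delta$ and $\hat z^k\to\bar z$.

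Put $u_k:=J(\hat x_2^k-\hat x_1^k)/\|\hat x_2^k-\hat x_1^k\|$. Varying $(x_1,y_1)$ and $(x_2,y_2)$ separately and differentiating the norm, we get for large $k$ that
$$
u_k\in\Dh_{1/k}S_1(\hat x_1^k,\hat y_1^k)(0)\cap J\big(T(\hat x_1^k;\Omega)\big),\qquad-u_k\in\Dh_{1/k}S_2(\hat x_2^k,\hat y_2^k)(0)\cap J\big(T(\hat x_2^k;\Omega)\big).
$$
Since $\|u_k\|=1$, both sequences satisfy \eqref{seq} with $y_k^*=0$. A subsequence of $u_k$ converges weakly, and by (Q2) its limit is zero. The PSNC property then forces $\|u_k\|\to0$ along this subsequence, a contradiction.
\end{proof}

\begin{lemma}\label{fuzzy}
Suppose that $\Lambda$ is locally closed and \eqref{eb} holds around $z^0=(x^0,y_1^0,x^0,y_2^0)\in\Delta$. Let $0<\ve\le1$ and $x^*\in\Dh_\ve(S_1+S_2)(x^0,y_1^0+y_2^0)(y^*)$. Then every neighborhood of $z^0$ contains a point $z\in\Lambda$ for which there is $u\in X^*$ with $\|u\|\le\mu(\|x^*\|+\|y^*\|+2)$ and
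$$
u\in\Dh_{3\ve}S_1(x_1,y_1)(y^*)\cap J\big(T(x_1;\Omega)\big),\qquad x^*-u\in\Dh_{3\ve}S_2(x_2,y_2)(y^*).
$$
\end{lemma}
\begin{proof}
Put $\lambda(z):=\la y^*,y_1+y_2\ra-\la x^*,x_2\ra$ and $M:=\mu(\|x^*\|+\|y^*\|+2)$. The function $\lambda+2\ve\|\cdot-z^0\|$ is Lipschitz with constant $\|x^*\|+\|y^*\|+2$, and it has a local minimum on $\Delta$ at $z^0$. Comparing a point of $\Lambda$ with its almost nearest points in $\Delta$ and using \eqref{eb}, we get for every small $r>0$ that
$$
\lambda(z)+M\|x_1-x_2\|\ge\lambda(z^0)-2\ve r\quad\mbox{on}\quad\Lambda_r:=\{z\in\Lambda\mid\|z-z^0\|\le r\}.
$$
Choose $\tau>0$ with $M\tau<\ve r$. The function $\psi(z):=\lambda(z)+M(\|x_1-x_2\|^2+\tau^2)^{1/2}$ is Fr\'echet differentiable, and $\psi(z^0)<\inf_{\Lambda_r}\psi+3\ve r$. By Ekeland's principle, there is $z\in\Lambda$ with $\|z-z^0\|<r$ that minimizes $\psi+3\ve\|\cdot-z\|$ on $\Lambda_r$. Set
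$$
u:=\frac{MJ(x_2-x_1)}{(\|x_1-x_2\|^2+\tau^2)^{1/2}}.
$$
Then $\|u\|\le M$ and $u\in J(T(x_1;\Omega))$. Since $\nabla\psi(z)=(-u,y^*,u-x^*,y^*)$, varying $(x_1,y_1)$ and $(x_2,y_2)$ separately gives the two inclusions.
\end{proof}

For a finite set $F\subset L$ and $\eta>0$, define
$$
\Omega(F,\eta):=\big\{x\in\Omega\;\big|\;d\big(v;T(x;\Omega)\big)<\eta\ \mbox{ for all }\ v\in F\big\}.
$$
This set is relatively open in $\Omega$, because $d(v;T(x;\Omega))=\inf\{\|v-t(\omega-x)\|\mid t\ge0,\ \omega\in\Omega\}$ is upper semicontinuous in $x$. These sets substitute for the relative interior of $\Omega$, which may be empty.

\begin{definition}\label{interior}
Let $ES(y^*)$ be the set of weak limits of bounded nets
$$
x_\iota^*\in\Dh_{\ve_\iota}S(x_\iota,y_\iota)(y^*),\qquad\ve_\iota\to0,\quad\gph S\ni(x_\iota,y_\iota)\to(\ox,\oy).
$$
The {\sc interior part} $E^\circ S(y^*)\subset ES(y^*)$ consists of the limits of those nets for which $x_\iota$ eventually lies in each of the sets $\Omega(F,\eta)$.
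\end{definition}

A net representing $x^*\in ES(y^*)$ can always be indexed by the triples $\iota=(W,F,\eta)$, directed in the natural way. Here $W$ is a weak neighborhood of $x^*$, $F$ is a nonempty finite subset of $L$, and $\eta$ is a small positive number. We can then require that $x_\iota^*\in W$, $\ve_\iota=\eta$ and $\|(x_\iota,y_\iota)-(\ox,\oy)\|<\eta$, and also that $x_\iota\in\Omega(F,\eta)$ in the case of $E^\circ$. We use this indexing below.

For a closed convex set $\Theta\subset\Omega$, let $O_\Theta\colon X\tto Y$ be the mapping with graph $\Theta\times\{0\}$. By convexity,
\begin{equation}\label{zero}
w^*\in\Dh_\ve O_\Theta(x,0)(y^*)\ \Longrightarrow\ \la w^*,\omega-x\ra\le\ve\|\omega-x\|\ \mbox{ for all }\ \omega\in\Theta.
\end{equation}

\begin{proposition}\label{modN}
For every $y^*\in Y^*$, the following hold:

{\bf(i)} $\Dc S(y^*)\subset ES(y^*)$. If $S$ is closed, then $ES(y^*)\subset\Dc S(y^*)+N$.

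{\bf(ii)} If $(S_1,S_2)$ is qualified, then $E(S_1+S_2)(y^*)\subset ES_1(y^*)+ES_2(y^*)$, and the same inclusion holds for $E^\circ$. Consequently,
\begin{equation}\label{sumN}
\Dc(S_1+S_2)(y^*)\subset\Dc S_1(y^*)+\Dc S_2(y^*)+N.
\end{equation}
\end{proposition}
\begin{proof}
(i) The first inclusion follows from \eqref{repr}. For the second, take a net representing $x^*\in ES(y^*)$. We have $S=S+O_\Omega$, and this pair satisfies \eqref{eb} with $\mu=1$, as is seen by moving $x_2$ to $x_1$. For each $\iota$, Lemma~\ref{fuzzy} gives points $(x_{1\iota},y_{1\iota})$ and $x_{2\iota}$ within $\eta$ of $(x_\iota,y_\iota)$ and $x_\iota$, respectively, and uniformly bounded $u_\iota$ such that
$$
u_\iota\in\Dh_{3\eta}S(x_{1\iota},y_{1\iota})(y^*)\cap J\big(T(x_{1\iota};\Omega)\big),\qquad x_\iota^*-u_\iota\in\Dh_{3\eta}O_\Omega(x_{2\iota},0)(y^*).
$$
Let $u$ be the weak limit of a subnet of $u_\iota$. Then $x^*-u\in N$ by \eqref{zero}. Moreover, $(u,0)$ lies in the weak closure of the bounded set of pairs $(u_\iota,\eta)\in X^*\times\R$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set; see \cite{F11}, and \cite{BF} for this use of the fact. Hence $u\in\Dc S(y^*)$ by \eqref{repr}.

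(ii) Take a net representing $x^*\in E(S_1+S_2)(y^*)$. Condition (Q1) says that the distance from $(\oy_1,\oy_2)$ to the set of decompositions of $y$ in $S_1(x)\times S_2(x)$ tends to zero as $(x,y)$ tends to the reference point within $\gph(S_1+S_2)$. So we can write $y_\iota=y^0_{1\iota}+y^0_{2\iota}$ with $S_i(x_\iota)\ni y^0_{i\iota}\to\oy_i$. For all sufficiently large $\iota$, Lemmas~\ref{error} and \ref{fuzzy} give uniformly bounded $u_\iota$ with
$$
u_\iota\in\Dh_{3\eta}S_1(x_{1\iota},y_{1\iota})(y^*),\qquad x_\iota^*-u_\iota\in\Dh_{3\eta}S_2(x_{2\iota},y_{2\iota})(y^*),
$$
where $(x_{i\iota},y_{i\iota})$ is within $\eta$ of $(x_\iota,y^0_{i\iota})$. If $x_\iota\in\Omega(F,\eta)$, then we can keep both $x_{i\iota}$ in this relatively open set. Passing to a subnet along which $u_\iota$ converges weakly proves the inclusions for $E$ and $E^\circ$. Together with (i), the first of them gives \eqref{sumN}.
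\end{proof}

For Lipschitz-like mappings, the interior part recovers the whole coderivative up to normals.

\begin{proposition}\label{core}
Let $S$ be closed with $\lip S<\infty$, and let $y^*\in Y^*$. Then
\begin{equation}\label{coreeq}
\big\|c|_L\big\|\le(\lip S)\|y^*\|\ \mbox{ for all }\ c\in E^\circ S(y^*),\qquad\mbox{and}\qquad ES(y^*)\subset E^\circ S(y^*)+N.
\end{equation}
\end{proposition}
\begin{proof}
Fix $\kappa>\lip S$. Take a net representing $c\in E^\circ S(y^*)$, and let $v\in L$. There are $v_\iota\in T(x_\iota;\Omega)$ with $v_\iota\to v$. Since the net $x_\iota^*$ is bounded, \eqref{basic} gives $\la c,v\ra\le\kappa\|y^*\|\,\|v\|$ in the limit. This proves the first assertion.

Now take a net representing $x^*\in ES(y^*)$, and fix $\iota=(W,F,\eta)$ with $\eta$ small. We first construct a {\it shrunken copy} of $\Omega$ inside $\Omega(F,\eta)$. The set $\R_+(\Omega-\Omega)$ is a dense subspace of $L$. So for each $v\in F$ there are $s_v\ge0$ and $\omega_v,\omega_v'\in\Omega$ with $\|v-s_v(\omega_v-\omega_v')\|<\eta$. Put
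$$
b:=\frac1{|F|}\sum_{v\in F}\omega_v',\qquad\Omega_t:=(1-t)\Omega+tb\subset\Omega\quad(0<t<1).
$$
For $x\in\Omega_t$ and $v\in F$, the point $x+\frac t{|F|}(\omega_v-\omega_v')$ is a convex combination of points of $\Omega$. Hence $\omega_v-\omega_v'\in T(x;\Omega)$, and therefore $\Omega_t\subset\Omega(F,\eta)$.

Next we move the base point into $\Omega_t$. Let $\varphi(x,y):=\la y^*,y\ra-\la x_\iota^*,x\ra$. Since $x_\iota^*\in\Dh_\eta S(x_\iota,y_\iota)(y^*)$, there is $r\in(0,\eta)$ such that $\varphi\ge\varphi(x_\iota,y_\iota)-4\eta r$ at all points of $\gph S$ within $2r$ of $(x_\iota,y_\iota)$. Put $x^t:=(1-t)x_\iota+tb$. The Lipschitz-like property gives $y^t\in S(x^t)$ with $(x^t,y^t)\to(x_\iota,y_\iota)$ as $t\downarrow0$. Fix $t$ so small that
$$
t(1+\|b\|)<\eta,\qquad\|(x^t,y^t)-(x_\iota,y_\iota)\|<r,\qquad\varphi(x^t,y^t)<\varphi(x_\iota,y_\iota)+\eta r.
$$
Let $A$ be the intersection of $\gph(S+O_{\Omega_t})=\gph S\cap(\Omega_t\times Y)$ with the closed ball of radius $r$ around $(x^t,y^t)$. This set is closed, and $\varphi(x^t,y^t)<\inf_A\varphi+5\eta r$. Ekeland's principle gives a point $(x',y')\in A$, interior to the ball, that minimizes $\varphi+5\eta\|\cdot-(x',y')\|$ on $A$. Thus
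$$
x_\iota^*\in\Dh_{5\eta}(S+O_{\Omega_t})(x',y')(y^*).
$$

The pair $(S,O_{\Omega_t})$ satisfies \eqref{eb} around $(x',y',x',0)$ with $\mu=1+\kappa$, independently of $\iota$. Indeed, we can move $x_1$ to $x_2$ and move $y_1$ by at most $\kappa\|x_1-x_2\|$ into $S(x_2)$. Lemma~\ref{fuzzy} now gives uniformly bounded $u_\iota$ with
$$
u_\iota\in\Dh_{15\eta}S(x_{1\iota},y_{1\iota})(y^*),\qquad x_\iota^*-u_\iota\in\Dh_{15\eta}O_{\Omega_t}(x_{2\iota},0)(y^*).
$$
Here the new points can be taken within $\eta$ of $(x',y')$ and $x'$, with $x_{1\iota}$ in the relatively open set $\Omega(F,\eta)$.

Let $u$ be the weak limit of a subnet of $u_\iota$. Then $u\in E^\circ S(y^*)$. For each fixed $\omega\in\Omega$, the points $(1-t)\omega+tb\in\Omega_t$ converge to $\omega$ along the net, while $x_{2\iota}\to\ox$. So \eqref{zero} gives $\la x^*-u,\omega-\ox\ra\le0$, i.e., $x^*-u\in N$.
\end{proof}

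\section{Existence of Completions and the UMD Property}\label{sec:main}

We now show that completions and extension fans can be obtained from each other, starting with the easier direction.

\begin{lemma}\label{tofan}
If there is a completion at $(\Omega,\ox)$ with constant $C$, then $L$ has an extension fan with constant $C$.
\end{lemma}
\begin{proof}
For $a\in L^*$, put $\Phi(a):=\{x^*\in\DD S_a(1)\mid x^*|_L=a\}$. By (C2), this set lies in $C\|a\|B_{X^*}$. Let $x^*\in\Phi(a+b)$. By (C3), $x^*=x_1^*+x_2^*$ with $x_1^*\in\DD S_a(1)$ and $x_2^*\in\DD S_b(1)$. By (C1) and \eqref{affine}, the functionals $x_1^*|_L-a$ and $x_2^*|_L-b$ are nonpositive on $\Omega-\ox$. Their sum is zero, so both vanish on $\Omega-\ox$, and hence on $L$. This proves $\Phi(a+b)\subset\Phi(a)+\Phi(b)$. Finally, \eqref{affine} and (C1) give $0\in\Phi(0)\subset\Phi(a)+\Phi(-a)$, so the values of $\Phi$ are nonempty.
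\end{proof}

\begin{lemma}\label{fromfan}
If $L$ has an extension fan $\Phi$ with constant $\sigma$, then there is a completion at $(\Omega,\ox)$ with constant $2\sigma+1$.
\end{lemma}
\begin{proof}
Write $N_r:=N\cap rB_{X^*}$. If $S$ is closed and $\lip S<\infty$, define
\begin{equation}\label{formula}
\DD S(y^*):=\bigcup_{c\in E^\circ S(y^*)}\Phi(c|_L)+N_r,\qquad r:=(1+\sigma)(\lip S)\|y^*\|.
\end{equation}
If $S$ is closed and $\lip S=\infty$, put $\DD S(y^*):=\Dc S(y^*)+N$. If $S$ is not closed, put $\DD S:=\Dc S$. In the last two cases, (C1) and (C2) follow from the definition and \eqref{bound}.

In the case of \eqref{formula}, condition (C2) with $C=2\sigma+1$ follows from \eqref{coreeq}. Since $\Phi(c|_L)\subset c+L^\perp\subset c+N$, the right-hand inclusion in (C1) follows from Proposition~\ref{modN}(i). For the left-hand one, let $x^*\in\Dc S(y^*)$. By \eqref{coreeq}, $x^*\in c+N$ for some $c\in E^\circ S(y^*)$. For any $u\in\Phi(c|_L)$, we have $x^*-u\in N+L^\perp=N$. Also $\|x^*-u\|\le r$ by \eqref{bound} and \eqref{coreeq}. Hence $x^*\in\DD S(y^*)$.

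To verify (C3), let $(S_1,S_2)$ be qualified, $S:=S_1+S_2$ and $x^*\in\DD S(y^*)$. By (C1) and \eqref{sumN},
$$
x^*\in\Dc S_1(y^*)+\Dc S_2(y^*)+N.
$$
If $\lip S_i=\infty$ for some $i$, then $\DD S_i(y^*)$ absorbs $N$, and we are done.

Suppose that both bounds are finite. By (Q1), each point of $\gph S$ near the reference point decomposes into points of $\gph S_i$ near $(\ox,\oy_i)$, and so $\lip S\le\lip S_1+\lip S_2$. Put $r_i:=(1+\sigma)(\lip S_i)\|y^*\|$. Splitting a vector proportionally shows that $N_{r_1+r_2}\subset N_{r_1}+N_{r_2}$. It is therefore enough to find $c_i\in E^\circ S_i(y^*)$ such that
\begin{equation}\label{goal}
x^*\in\Phi(c_1|_L)+\Phi(c_2|_L)+N_{r_1+r_2}.
\end{equation}
If $S$ is closed, then $x^*\in\Phi(c|_L)+N_{r_1+r_2}$ for some $c\in E^\circ S(y^*)$. Proposition~\ref{modN}(ii) gives $c=c_1+c_2$ with $c_i\in E^\circ S_i(y^*)$, and \eqref{goal} follows from the subadditivity of $\Phi$. If $S$ is not closed, then $x^*\in\Dc S(y^*)$, and Propositions~\ref{modN} and \ref{core} give $x^*\in c_1+c_2+N$ with $c_i\in E^\circ S_i(y^*)$. For any $u_i\in\Phi(c_i|_L)$, the vector $x^*-u_1-u_2$ lies in $N$ and has norm at most $r_1+r_2$, by \eqref{bound} and \eqref{coreeq}. So \eqref{goal} holds in this case too.
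\end{proof}

We arrive at a {\it complete characterization} of the constraint sets that admit a completion.

\begin{theorem}\label{main}
Let $\Omega$ be a closed convex subset, with more than one point, of a reflexive space $X$. Let $\ox\in\Omega$ and $L=\overline{\rm span}\,(\Omega-\ox)$. The following statements are equivalent:

{\bf(i)} The conic contingent coderivative has a completion at $(\Omega,\ox)$.

{\bf(ii)} $L$ has an extension fan.

{\bf(iii)} The martingale inequality \eqref{zig} holds with a finite constant.\\[0.5ex]
Moreover,
\begin{equation}\label{twosided}
\zeta(L)\le C(\Omega,\ox)\le33\,\zeta(L).
\end{equation}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{tofan} and \ref{fromfan} with Theorem~\ref{HB}, and note that $2\cdot16\zeta(L)+1\le33\zeta(L)$.
\end{proof}

Thus existence depends only on the position of $L$ in $X$. It is unaffected by the shape of $\Omega$, by the point $\ox$, and by the choice of an equivalent norm as in Section~\ref{sec:pre}. By \eqref{zbounds}, a completion exists whenever $L$ is complemented. For arbitrary $L$, we obtain the answer announced in the Introduction. Note that $\ell_p(X)$ satisfies our standing assumption on the norm whenever $X$ does \cite{L55}.

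\begin{theorem}\label{umd}
Let $X\ne\{0\}$ be reflexive, and let $1<p<\infty$. If $X$ is a UMD space, then a completion exists at every $(\Omega,\ox)$ in $X$, with $C(\Omega,\ox)\le33\beta_{2,X}$. Furthermore, the following statements are equivalent:

{\bf(i)} $X$ is a UMD space.

{\bf(ii)} A completion exists at every $(\Omega,\ox)$ in $\ell_p(X)$.

{\bf(iii)} A completion exists at $(L,0)$ for every nonzero closed subspace $L$ of $\ell_p(X)$.\\[0.5ex]
With an absolute constant $A'$, we have
\begin{equation}\label{sharp}
\tfrac12\beta_{p,X}\le\sup\big\{C(\Omega,\ox)\;\big|\;\ox\in\Omega\subset\ell_p(X)\big\}\le A'\beta_{p,X}.
\end{equation}
\end{theorem}
\begin{proof}
The first assertion follows from \eqref{twosided}, \eqref{zbounds} and \eqref{beta}. Summation over the coordinates shows that $\beta_{p,\ell_p(X)}=\beta_{p,X}$, and hence $\beta_{2,\ell_p(X)}\le A\beta_{p,X}$. Applying the first assertion to $\ell_p(X)$ gives (i)$\Rightarrow$(ii) and the upper estimate in \eqref{sharp}. The implication (ii)$\Rightarrow$(iii) is trivial. For the subspace $L$ of Lemma~\ref{lower}, we have
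$$
C(L,0)\ge\zeta(L)\ge\beta_p(X)\ge\tfrac12\beta_{p,X}.
$$
This gives (iii)$\Rightarrow$(i) and the lower estimate.
\end{proof}

\begin{corollary}\label{cor}
Let $1<p<\infty$.

{\bf(i)} Completions exist at every $(\Omega,\ox)$ in every space $L_p(\nu)$. In $\ell_p$, the supremum of $C(\Omega,\ox)$ equals $\max\{p,p/(p-1)\}$ up to absolute factors.

{\bf(ii)} If a reflexive space $X$ is isomorphic to $\ell_p(X)$, then completions exist at every $(\Omega,\ox)$ in $X$ if and only if $X$ is a UMD space.

{\bf(iii)} There is a superreflexive space with a closed subspace $L$ such that no completion exists at $(L,0)$.
\end{corollary}
\begin{proof}
Burkholder \cite{B84} proved that $\beta_{p,\R}=\max\{p,p/(p-1)\}-1$, and nonzero spaces $L_p(\nu)$ have the same constant by Fubini's theorem. This gives (i). Assertion (ii) holds because the finiteness of $\zeta(L)$ is preserved by isomorphisms of the ambient space. For (iii), apply Theorem~\ref{umd} to a superreflexive space $X_0$ that is not UMD (see \cite{Bo83}), and note that $\ell_2(X_0)$ is superreflexive.
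\end{proof}

\begin{remark}\label{rem:nogo}
{\rm The obstruction in Corollary~\ref{cor}(iii) does not depend on the duality mapping. Consider any notion of subdifferential relative to $L$ that assigns to each $a\in L^*$ a nonempty set of extensions of $a$ of norm at most $C\|a\|$. If it satisfies the sum rule on these linear functions, then it is an extension fan, and so $\zeta(L)\le C$. For the subspace in Corollary~\ref{cor}(iii), no such notion exists.}
\end{remark}

\begin{remark}\label{rem:hilbert}
{\rm Hilbert spaces reappear if more is required of a completion. Suppose that the fan in Lemma~\ref{tofan} is single-valued. Being additive and bounded, it is a linear extension operator, and by reflexivity its adjoint is a projection onto $L$ of norm at most $C$. So if every closed subspace has a completion that is single-valued on affine functions, then $X$ is isomorphic to a Hilbert space by \cite{LT}. If $C=1$, the fan is automatically single-valued, since $X^*$ is strictly convex. So if $\dim X\ge3$ and every closed subspace has a completion with constant $1$, then $X$ is a Hilbert space by Kakutani's theorem \cite{K39}. In $\ell_p$ with $p\ne2$, both multivaluedness and a constant $C>1$ are therefore unavoidable.}
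\end{remark}

\section{Concluding Remarks}\label{sec:conc}

The Hilbert restriction in the sum rule for conic contingent coderivatives has two sources. One is the nonlinearity of the duality mapping, and it can be removed by adding normals of controlled size. The other is the position of the constraint set in the ambient space. It is measured by the martingale inequality \eqref{zig}, and it disappears in UMD spaces.

Our results have some limits. The converse in Theorem~\ref{umd} uses subspaces of $\ell_p(X)$. We do not know whether a reflexive space $X$ must be UMD if all of its own closed subspaces have extension fans. Formula \eqref{formula} involves $\lip S$, so it preserves the stability test of \cite{MWY} but does not provide a new one. Finally, we have considered only the sum rule and only the mixed coderivative, for which the Lipschitzian estimate \eqref{bound} is available. It is open whether completions can also be made compatible with the chain rules of \cite{MWY}.

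\end{document}
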